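\documentclass[12pt,a4paper]{amsart}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,mathrsfs,mathtools}
\usepackage[margin=2.8cm]{geometry}
\usepackage{hyperref}

\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\newcommand{\cb}{\mathrm{cb}}
\newcommand{\dd}{\,\mathrm{d}}

\newtheorem{counter}{}
\theoremstyle{definition}
\newtheorem{example}[counter]{Example}
\newtheorem{remark}[counter]{Remark}
\theoremstyle{plain}
\newtheorem{corollary}[counter]{Corollary}
\newtheorem{lemma}[counter]{Lemma}
\newtheorem{proposition}[counter]{Proposition}
\newtheorem{theorem}[counter]{Theorem}

\begin{document}

\title[Abstract Spectral Constants for Matrix-Valued Functions]{On Optimal Abstract Spectral Constants for Matrix-Valued Functions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
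Let $\gamma$ be a unital bounded representation of a uniform algebra on a Hilbert space and $\Phi$ a bounded antilinear self-map of the algebra. Suppose that $\gamma+\gamma(\Phi(\cdot))^{*}$ has completely bounded norm at most $d>0$ modulo scalar functionals. We prove that the largest possible norm of $\gamma$ on $m\times m$ matrices is $(d/\pi+o(1))\log\log m$ as $m\to\infty$, and that it is $1+d$ for $m=1$. If also $\|\Phi\|\leq c$, then the optimal bound independent of $m$ is $\max\{1,d/2+\sqrt{d^{2}/4+c}\}$. These results strengthen a theorem of Schwenninger--de Vries and require no extremal pair.
\end{abstract}
\maketitle

\section{Introduction}
Consider a bounded operator $M$ on a complex Hilbert space $H$ and a bounded open set $\Omega\subset\mathbb{C}$ containing its spectrum. A \textit{spectral constant} for $M$ on $\Omega$ is a number $\kappa$ with
\begin{align}\label{spectral}
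\|F(M)\|\leq\kappa\sup_{z\in\Omega}\|F(z)\|
\end{align}
for all functions $F$ that are holomorphic on $\Omega$ and continuous on its closure. Here $F$ may be scalar or take values in the algebra $M_{m}$ of complex $m\times m$ matrices. This article determines what the usual abstract hypothesis behind such estimates implies about $\kappa$, and in particular about its dependence on $m$.

Throughout, $A$ is a unital uniform algebra with dual space $A'$, and
\begin{align*}
\gamma\colon A\to\mathscr{L}(H)
\end{align*}
is a unital bounded homomorphism into the bounded operators on $H$. Linear maps are applied to matrices entrywise. We write $\|\cdot\|_{m}$ for their norm on $M_{m}(A)$ and $\|\cdot\|_{\cb}:=\sup_{m}\|\cdot\|_{m}$. A bounded antilinear map $\Phi\colon A\to A$ gives rise to the linear map $\gamma_{\Phi}(f):=\gamma(f)+\gamma(\Phi(f))^{*}$ and to the distances
\begin{align*}
\delta_{m}:=\inf_{\omega\in A'}\|\gamma_{\Phi}-\omega\|_{m},\qquad\delta_{\cb}:=\inf_{\omega\in A'}\|\gamma_{\Phi}-\omega\|_{\cb},
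\end{align*}
where scalars are identified with multiples of the identity. If $\gamma$ is the functional calculus of $M$ on a smoothly bounded $\Omega$ and $\Phi$ is the conjugate Cauchy transform, then these distances can be estimated by the double-layer potential of Delyon--Delyon \cite{DD99}. The problem is to pass from them to $\gamma$.

Crouzeix--Palencia \cite{CP17} obtained the constant $1+\sqrt{2}$ for the numerical range from $\|\gamma_{\Phi}\|\leq2$ and $\|\Phi\|\leq1$, and Ransford--Schwenninger \cite{RS18} showed that these two facts give no more. Schwenninger--de Vries \cite[Theorem 5]{SV23} proved that
\begin{align}\label{SV}
\|\gamma\|\leq\frac{\delta_{1}}{2}+\sqrt{\frac{\delta_{1}^{2}}{4}+|\langle\gamma(\Phi(f_{0})f_{0})x_{0},x_{0}\rangle|}
\end{align}
whenever $\|\gamma\|>1$ and $(f_{0},x_{0})$ is an \textit{extremal pair}, meaning that $\|f_{0}\|=\|x_{0}\|=1$ and $\|\gamma(f_{0})x_{0}\|=\|\gamma\|$. The last term in (\ref{SV}) depends on the unknown pair. In general it is estimated by $\|\Phi\|$.

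Under a positivity assumption the dependence on $\|\Phi\|$ has since been removed. Crouzeix's conjecture was proved by Jin \cite{Jin26}, Lorist--Schwenninger \cite{LS26} and Luo \cite{Luo26}, and Crouzeix--Greenbaum \cite{CG26} applied the method of \cite{LS26} to non-convex domains. Badea--O'Loughlin--Virtanen \cite{BOV26} showed that $\|\gamma\|\leq2$ if $\gamma_{\Phi}/2$ is unital and contractive, which settles a conjecture from \cite{COR23}. These results concern scalar functions. If $\gamma_{\Phi}/2$ is unital and completely contractive, then {\AA}hag--Czy\.z--Virtanen \cite[Theorem 1.2]{ACV26} obtain the bound $2$ for rows and columns. It follows that $\|\gamma\|_{m}\leq2\sqrt{m}$, and they deduce that $\|\gamma\|_{\cb}\leq2$ if $\dim H\leq3$. For the numerical range itself, the constant $2$ for all $m$ is obtained in the preprint \cite{OAI26}. For $\Phi=0$, Hartz--McCarthy \cite{HM26} proved that $\|\gamma\|_{\cb}\leq\max\{1,\delta_{\cb}\}$.

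Our main result, Theorem \ref{main}, uses neither positivity nor extremal pairs. It shows that, if $\delta_{\cb}\leq d$, then
\begin{align}\label{headline}
\|\gamma\|_{m}\leq\frac{d}{\pi}\log\log m+O_{d}\big(\sqrt{\log\log m}\,\big)\qquad(m\to\infty),
\end{align}
however large $\|\Phi\|$ may be. The leading term, including the factor $1/\pi$, is optimal for every $d>0$. This remains so if $\gamma_{\Phi}/d$ is required to be unital and completely contractive (Theorem \ref{optimal loglog}). Thus in the setting of \cite{ACV26} the true growth is $(2/\pi)\log\log m$, and there is no bound independent of $m$.

We also determine the optimal constants at both ends of the scale. For $m=1$ we have $\|\gamma\|\leq1+\delta_{1}$, which is sharp by Example \ref{shift}. Moreover, (\ref{SV}) extends to every matrix level and gives
\begin{align}\label{complete}
\|\gamma\|_{\cb}\leq\max\bigg\{1,\ \frac{\delta_{\cb}}{2}+\sqrt{\frac{\delta_{\cb}^{2}}{4}+\|\Phi\|}\bigg\}.
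\end{align}
This extension only combines the arguments of \cite{SV23} and \cite{HM26}. The new point is that (\ref{complete}), unlike its scalar counterpart, is optimal for all prescribed bounds $d>0$ on $\delta_{\cb}$ and $c\geq0$ on $\|\Phi\|$ (Theorem \ref{optimal cb}). The optimality statements at matrix levels refer to the class of all uniform algebras, and our examples use functions of many variables.

\section{Main Result}
We shall use that $\|\theta\|_{m}\leq m\|\theta\|$ for every linear map $\theta$ and that $\|\omega\|_{m}=\|\omega\|$ for every functional $\omega$, see \cite[Chapter 3]{Pau02}. For $F=(f_{ij})\in M_{m}(A)$ we define $\Phi(F)$ to be the matrix with $(i,j)$ entry $\Phi(f_{ji})$. Then
\begin{align*}
\gamma_{\Phi}(F)=\gamma(F)+\gamma(\Phi(F))^{*},\qquad\|\Phi(F)\|\leq\|\Phi\|\|F\|.
\end{align*}
The inequality holds because, at each point $z$, the matrix $\Phi(F)(z)^{*}$ results from applying the functional $f\mapsto\Phi(f)(z)^{*}$ to $F$. We write $\re T:=(T+T^{*})/2$ and $\im T:=(T-T^{*})/2i$.

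We start with the scalar level. The idea of testing all powers of $T$ on a maximal singular vector, and of deriving a recursion from commutativity, is due to Lorist--Schwenninger \cite[Lemma 1]{LS26}. The following version needs no dilation.

\begin{lemma}\label{scalar}
Let $T\in\mathscr{L}(H)$ be power bounded and $d\geq0$. If for each $n\geq1$ there is an operator $E_{n}$ commuting with $T$ such that $\|T^{*n}-E_{n}\|\leq d$, then $\|T\|\leq1+d$.
\end{lemma}
\begin{proof}
Suppose that $\kappa:=\|T\|>1+d$. Choose a state on $\mathscr{L}(H)$ with value $\kappa^{2}$ at $T^{*}T$. Its GNS representation preserves the hypotheses and the norm of $T$. So we may assume that $T^{*}Tx=\kappa^{2}x$ for a unit vector $x$. The unit vector $y:=Tx/\kappa$ satisfies $T^{*}y=\kappa x$, and every $E$ commuting with $T$ satisfies
\begin{align*}
\langle Ey,y\rangle=\kappa^{-1}\langle Ex,T^{*}y\rangle=\langle Ex,x\rangle.
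\end{align*}
Put $a_{n}:=\|T^{*n}x\|$ and $b_{n}:=\|T^{*n}y\|$. Taking $E=T^{n}E_{n}$ gives
\begin{align*}
b_{n}^{2}-db_{n}\leq\re\langle E_{n}y,T^{*n}y\rangle=\re\langle E_{n}x,T^{*n}x\rangle\leq a_{n}^{2}+da_{n},
\end{align*}
so $b_{n}-a_{n}\leq d$. Since $b_{n}=\kappa a_{n-1}$ and $a_{0}=1$, induction yields
\begin{align*}
a_{n}-\frac{d}{\kappa-1}\geq\kappa^{n}\Big(1-\frac{d}{\kappa-1}\Big).
\end{align*}
The right-hand side tends to infinity, contrary to power boundedness.
\end{proof}

At higher levels $\gamma(F)$ and $\gamma(\Phi(F))$ need not commute. We shall instead combine them into one operator that is nearly Hermitian. The next lemma handles such operators by a Phragm\'en--Lindel\"of argument, of the kind familiar from the $\log\log$ theorems of Carleman and Levinson.

\begin{lemma}\label{resolvent}
Let $W\in\mathscr{L}(H)$, $d\geq0$, $a>0$ and $B\geq16$. Suppose that $\|W-W^{*}\|\leq d$ and $\|W^{n}\|\leq Ba^{n}$ for all $n\geq0$. Then, with $\ell:=\log\log B\geq1$,
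\begin{align*}
\|W\|\leq a+\frac{d}{\pi}\ell+7d\sqrt{\ell}.
\end{align*}
\end{lemma}
\begin{proof}
The case $d=0$ is clear. After rescaling we may assume that $d=2$, so that $\|\im W\|\leq1$. The resolvent $R(z):=(z-W)^{-1}$ satisfies
\begin{align*}
\|R(z)\|\leq B\quad(|z|\geq a+1),\qquad\|R(z)\|\leq\frac{1}{|\im z|-1}\quad(|\im z|>1).
\end{align*}
Put $s:=\ell^{-1/2}\leq1$. On the half-strip given by $\re z\geq a+1$ and $|\im z|\leq1+s$, the function
\begin{align*}
u(z):=\log\|R(z)\|-\frac{3\log B}{s}\re\exp\Big(-\frac{\pi(z-a-1)}{2+4s}\Big)
\end{align*}
is subharmonic and bounded above. The real part of the exponential is positive there, and on the vertical edge it is at least $\sin(\pi s/(2+4s))\geq s/3$. So $u\leq\log(1/s)$ on the boundary, and hence on the whole half-strip. Since $\|R(z)\|\leq1/s$ for $|\im z|\geq1+s$, it follows that
\begin{align*}
\|R(z)\|\leq\frac{e}{s}\qquad\text{whenever}\qquad\re z\geq t_{0}:=a+1+\frac{2+4s}{\pi}\Big(\ell+\log\frac{3}{s}\Big).
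\end{align*}

The function $(z-t_{0}+1)R(z)$ is bounded and holomorphic on this half-plane. On the boundary line its norm is at most $3e/s$ if $|\im z|\leq2$, and at most $3$ otherwise. By the maximum principle, $\|R(t)\|<1$ for all real $t\geq t_{0}+3e/s$. For these $t$ the operator
\begin{align*}
t-\re W=(t-W)(1+iR(t)\im W)
\end{align*}
is invertible. The same reasoning applies to $-W$, so $\|\re W\|\leq t_{0}+3e/s$. Using $\log(3\sqrt{\ell})\leq1.1\sqrt{\ell}$, we conclude that
\begin{equation*}
\|W\|\leq t_{0}+\frac{3e}{s}+1\leq a+\frac{2}{\pi}\ell+14\sqrt{\ell}.\qedhere
\end{equation*}
\end{proof}

The power bound required in Lemma \ref{resolvent} will come from the fact that the \textit{entries} of $\gamma(F)$ and $\gamma(\Phi(F))$ still commute. For an $m\times m$ matrix $G$ over a commutative algebra, let $G^{\otimes p}$ denote its $p$-th Kronecker power, an $m^{p}\times m^{p}$ matrix over the same algebra.

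\begin{proposition}\label{tensor}
Suppose that $\|\gamma_{\Phi}\|_{m}\leq d$ and $\|\gamma\|\leq1+d$. Let $F\in M_{m}(A)$ be a contraction, and let $p\geq1$ and $\beta\geq1+d$ be such that $\|\gamma(F^{\otimes p})\|\leq\beta^{p}$. Then, with $\ell:=\log(p\log(16m^{2}))$,
\begin{align*}
\|\gamma(F)\|\leq\frac{d}{\pi}\ell+12\beta\sqrt{\ell}.
\end{align*}
\end{proposition}
\begin{proof}
All $m\times m$ matrices $G,G'$ over the commutative algebra $\gamma(A)$ satisfy
\begin{align}\label{Kronecker}
(GG')^{\otimes p}=G^{\otimes p}G'^{\otimes p},\qquad\|G^{\otimes p}\|\leq\|G\|^{p},\qquad\|G^{p}\|\leq m^{p-1}\|G^{\otimes p}\|.
\end{align}
The first relation follows from commutativity. The second holds because $G^{\otimes p}$ is the product of the $p$ operators $1\otimes\cdots\otimes G\otimes\cdots\otimes1$. For the third, note that
\begin{align*}
(G^{p})_{ij}=\sum_{i_{1},\ldots,i_{p-1}}(G^{\otimes p})_{(i,i_{1},\ldots,i_{p-1}),(i_{1},\ldots,i_{p-1},j)},
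\end{align*}
which expresses $G^{p}$ as a sum of $m^{p-1}$ submatrices of $G^{\otimes p}$.

Now put
\begin{align*}
T:=\gamma(F),\qquad E:=-\gamma(\Phi(F)),\qquad W:=\begin{pmatrix}0&E\\T&0\end{pmatrix},\qquad w:=\|T\|+d.
\end{align*}
We may assume that $w>0$. Since $\|T-E^{*}\|\leq d$, we have $\|W-W^{*}\|\leq d$ and $\|E\|\leq\|W\|\leq w$. Moreover, $w\leq m(1+d)+d\leq2m\beta$. Let $a:=\sqrt{w\beta}$. Applying (\ref{Kronecker}) to $G=(ET)^{k}$ gives
\begin{align*}
\|(ET)^{pk}\|\leq m^{p-1}\|(E^{\otimes p}T^{\otimes p})^{k}\|\leq m^{p-1}a^{2pk},
\end{align*}
and likewise for $TE$. As $W^{2}=ET\oplus TE$, the same bound holds for $\|W^{2pk}\|$. For $0\leq j<2p$ we have $\|W^{j}\|\leq(w/\beta)^{j/2}a^{j}\leq(2m)^{p}a^{j}$. Hence $\|W^{n}\|\leq(16m^{2})^{p}a^{n}$ for all $n\geq0$.

Since $w\leq\|W\|+d$, Lemma \ref{resolvent} yields
\begin{align*}
w\leq\sqrt{w\beta}+b,\qquad\text{where}\quad b:=\frac{d}{\pi}\ell+8d\sqrt{\ell}\leq9\beta\ell.
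\end{align*}
So $\sqrt{w}\leq\sqrt{\beta}+\sqrt{b}$, and therefore $w\leq b+\beta+\sqrt{\beta b}\leq d\ell/\pi+12\beta\sqrt{\ell}$.
\end{proof}

Finally, we replace extremal pairs by an object that always exists. An \textit{extremal sequence at level $m$} consists of contractions $F_{n}\in M_{m}(A)$ and unit vectors $x_{n}\in H^{m}$ with $\|\gamma(F_{n})x_{n}\|\to\|\gamma\|_{m}$. The next proposition adapts \cite[Propositions 1 and 3]{SV23} to such sequences. The variational argument goes back to \cite{CGL18}, and a variational lemma at matrix levels is used in \cite{HM26}.

\begin{proposition}\label{extremal}
Suppose that $\kappa:=\|\gamma\|_{m}>1$ and that $(F_{n},x_{n})$ is an extremal sequence at level $m$. For all contractions $b_{n}\in M_{m}$ and $G_{n}\in M_{m}(A)$,
\begin{align*}
\lim_{n}\langle b_{n}x_{n},\gamma(F_{n})x_{n}\rangle=0,\qquad\limsup_{n}|\langle\gamma(G_{n})x_{n},x_{n}\rangle|\leq1.
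\end{align*}
\end{proposition}
\begin{proof}
Put $T_{n}:=\gamma(F_{n})$ and $y_{n}:=T_{n}x_{n}/\kappa$. Then $\|y_{n}\|\leq1$ and
\begin{align*}
\|T_{n}^{*}y_{n}-\kappa x_{n}\|^{2}\leq2\kappa^{2}-2\|T_{n}x_{n}\|^{2}\to0.
\end{align*}
Thus $\kappa\langle\gamma(G_{n})x_{n},x_{n}\rangle=\langle\gamma(F_{n}G_{n})x_{n},y_{n}\rangle+o(1)$, which proves the second claim.

For contractions $F\in M_{m}(A)$ and $b\in M_{m}$, set $c:=b-Fb^{*}F$ and $D:=1-F^{*}F$. For $t>0$ we have
\begin{align*}
1-(F-tc)^{*}(F-tc)=(1+tF^{*}b)D(1+tb^{*}F)-t^{2}(F^{*}bDb^{*}F+c^{*}c)\geq-5t^{2},
\end{align*}
so $\|F-tc\|\leq1+3t^{2}$. Multiplying $b_{n}$ by a unimodular number, we may assume that $\langle b_{n}x_{n},y_{n}\rangle\geq0$. With $c_{n}:=b_{n}-F_{n}b_{n}^{*}F_{n}$ we obtain
\begin{align*}
\kappa(1+3t^{2})\geq\re\langle\gamma(F_{n}-tc_{n})x_{n},y_{n}\rangle=\kappa+t(\kappa^{2}-1)\langle b_{n}x_{n},y_{n}\rangle+o(1).
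\end{align*}
The first claim follows on letting $n\to\infty$ and then $t\to0$.
\end{proof}

We can now state the main theorem. Write $\ell_{m}:=\log\log(16m)$, so that $\ell_{m}\geq1$.

\begin{theorem}\label{main}
Let $A$ be a unital uniform algebra, $H$ a Hilbert space, $\gamma\colon A\to\mathscr{L}(H)$ a unital bounded homomorphism, $\Phi\colon A\to A$ a bounded antilinear map and $m\geq1$.
\begin{enumerate}
\item[(i)] If $\delta_{\cb}<\infty$, then, with an absolute constant $C$,
\begin{align*}
\|\gamma\|_{m}\leq\frac{\delta_{\cb}}{\pi}\ell_{m}+C(1+\delta_{\cb})\sqrt{\ell_{m}}.
\end{align*}
\item[(ii)] We have $\|\gamma\|\leq1+\delta_{1}$ and $\|\gamma\|_{m}\leq150(1+\delta_{m})\log(2m)$.
\item[(iii)] If $\|\gamma\|_{m}>1$ and $(F_{n},x_{n})$ is an extremal sequence at level $m$, then
\begin{align*}
\|\gamma\|_{m}\leq\frac{\delta_{m}}{2}+\sqrt{\frac{\delta_{m}^{2}}{4}+\liminf_{n}|\langle\gamma(\Phi(F_{n})F_{n})x_{n},x_{n}\rangle|}.
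\end{align*}
The lower limit is at most $\|\Phi\|$. In particular, (\ref{complete}) holds.
\end{enumerate}
\end{theorem}
\begin{proof}
Replacing $\Phi(f)$ by $\Phi(f)-\omega(f)^{*}$ turns $\gamma_{\Phi}$ into $\gamma_{\Phi}-\omega$. So it suffices to prove (i) and (ii) with the norms of $\gamma_{\Phi}$ in place of the corresponding distances.

We begin with (ii). For $f\in A$ with $\|f\|\leq1$, apply Lemma \ref{scalar} to $T=\gamma(f)$ and $E_{n}=-\gamma(\Phi(f^{n}))$. This gives $\|\gamma\|\leq1+\|\gamma_{\Phi}\|$.

Next let $d:=\|\gamma_{\Phi}\|_{m}$ and $p:=m^{2}$. The homogeneous polynomials of degree $p$ on $M_{m}$ form a space of dimension $\binom{2p-1}{p}\leq4^{p}$. Equip it with the supremum norm over the unit ball of $M_{m}$. By Auerbach's lemma it has a basis $(q_{i})$ of unit vectors whose coordinate functionals have norm one. Applying these functionals to the matrix polynomial $Z\mapsto Z^{\otimes p}$, we find contractive matrices $c_{i}$ with $Z^{\otimes p}=\sum_{i}q_{i}(Z)c_{i}$. If $F\in M_{m}(A)$ is a contraction, then each $q_{i}(F)$ lies in the unit ball of $A$. Hence
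\begin{align*}
\|\gamma(F^{\otimes p})\|\leq4^{p}\|\gamma\|\leq(4(1+d))^{p}.
\end{align*}
So Proposition \ref{tensor} applies with $\beta=4(1+d)$ and $1\leq\ell\leq3\log(2m)$. It gives $\|\gamma(F)\|\leq150(1+d)\log(2m)$.

For (i) we feed this estimate back into Proposition \ref{tensor}, with a much smaller $p$. Let $d:=\|\gamma_{\Phi}\|_{\cb}$ and $p:=\lceil\ell_{m}\rceil$. Then $\log(2m^{p})\leq p\log(16m)\leq(2e)^{p}$. By (ii) at level $m^{p}$, every contraction $F\in M_{m}(A)$ satisfies
\begin{align*}
\|\gamma(F^{\otimes p})\|\leq150(1+d)(2e)^{p}\leq(300e(1+d))^{p}.
\end{align*}
Thus Proposition \ref{tensor} applies with $\beta=300e(1+d)$ and
\begin{align*}
\ell=\log(p\log(16m^{2}))\leq\ell_{m}+\log(4\ell_{m})\leq\ell_{m}+2\sqrt{\ell_{m}}\leq3\ell_{m}.
\end{align*}
This proves (i).

For (iii), let $\omega\in A'$ and $T_{n}:=\gamma(F_{n})$. Then
\begin{align*}
\|T_{n}x_{n}\|^{2}=\langle(\gamma_{\Phi}-\omega)(F_{n})x_{n},T_{n}x_{n}\rangle+\langle\omega(F_{n})x_{n},T_{n}x_{n}\rangle-\langle x_{n},\gamma(\Phi(F_{n})F_{n})x_{n}\rangle.
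\end{align*}
By Proposition \ref{extremal} the middle term tends to zero, and the lower limit $\eta$ of the modulus of the last term is at most $\|\Phi\|$. Therefore $\|\gamma\|_{m}^{2}\leq\delta_{m}\|\gamma\|_{m}+\eta$, which is the assertion.
\end{proof}

\begin{remark}
The estimate (\ref{SV}) is the case of (iii) in which $m=1$ and the sequence is constant. The bound $1+\delta_{1}$ does not replace the scalar results of \cite{LS26,BOV26,CG26}. Those assume positivity, and in return they give $2$ rather than $3$ when $\|\gamma_{\Phi}\|=2$.
\end{remark}

Without positivity the scalar bound in (ii) cannot be improved, even for matrices on the unit disk $\mathbb{D}$ and even with $\delta_{\cb}$ in place of $\delta_{1}$.

\begin{example}\label{shift}
Let $d>0$, $\kappa:=1+d$ and $0<t<1$, and take $N$ so large that $t\kappa^{1/N}<1$. Define $V$ and the unitary $U$ on $\mathbb{C}^{N}$ by
\begin{align*}
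Ve_{j}=Ue_{j}=e_{j+1}\quad(j<N),\qquad Ve_{N}=\kappa e_{1},\qquad Ue_{N}=-e_{1}.
\end{align*}
Since $V^{N}=\kappa$, the spectrum of $M:=tV$ lies in $\mathbb{D}$. On the disk algebra let $\gamma(f):=f(M)$ and
\begin{align*}
\Phi(f)(z):=-\sum_{n=0}^{N-1}\hat{f}(n)^{*}\,t^{2n-N}z^{N-n},
\end{align*}
where $\hat{f}(n)$ are the Taylor coefficients. For $0\leq n<N$ we have
\begin{align*}
\gamma_{\Phi}(z^{n})=t^{n}\big(V^{n}-\kappa(V^{*})^{-n}\big)=-d\,t^{n}U^{n}.
\end{align*}
Indeed, the operator in parentheses sends $e_{j}$ to $(1-\kappa)e_{j+n}$ if $j+n\leq N$, and to $(\kappa-1)e_{j+n-N}$ otherwise. For $n\geq N$ we have $\gamma_{\Phi}(z^{n})=M^{n}$. Comparison with the map $f\mapsto-d\,f(tU)$ shows that
\begin{align*}
\|\gamma_{\Phi}\|_{\cb}\leq d+\sum_{n\geq N}t^{n}(\kappa^{1+n/N}+d),
\end{align*}
and the right-hand side tends to $d$ as $N\to\infty$. On the other hand, $\|\gamma\|\geq\|M\|=t(1+d)$. Running the construction with a slightly smaller $d$ and with $t$ close to $1$, we see that the supremum of $\|\gamma\|$ subject to $\|\gamma_{\Phi}\|_{\cb}\leq d$ equals $1+d$.
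\end{example}

\section{Optimality at Matrix Levels}
The lower bounds for (\ref{headline}) and (\ref{complete}) come from a single construction. On the noncommutative algebra $M_{2}$, conjugation by $\diag(\kappa,1)$ with $\kappa>1$ is a homomorphism $\gamma$ of norm $\kappa$, and $\gamma_{\Phi}=0$ for a suitable $\Phi$ of norm $\kappa^{2}$. We imitate this with a commutative algebra, using functions of large matrices.

Fix $m$ and consider the $2m\times2m$ matrices
\begin{align*}
Z=\begin{pmatrix}0&Y\\X&0\end{pmatrix},\qquad X,Y\in M_{m}.
\end{align*}
Let $\mathbb{B}$ be the set of contractions of this form, and let $\mathbb{U}\subset\mathbb{B}$ be the set of unitaries. We give $\mathbb{U}$ the probability measure for which $X$ and $Y$ are independent Haar unitaries. In this section $A$ is the closure in $C(\mathbb{B})$ of the polynomials in the entries of $X$ and $Y$, and $\mathcal{P}_{k}$ is the space of homogeneous polynomials of degree $k$. The spaces $\mathcal{P}_{k}$ are mutually orthogonal in $L^{2}(\mathbb{U})$. The homogeneous parts of $F\in M_{p}(A)$ are
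\begin{align*}
F_{k}(Z)=\frac{1}{2\pi}\int_{0}^{2\pi}F(e^{it}Z)e^{-ikt}\dd t,
\end{align*}
and they satisfy $\|F_{k}\|\leq\|F\|$.

\subsection{A Renormed Hardy Module}
Besides the inner product $\langle\cdot,\cdot\rangle$ of $L^{2}(\mathbb{U})$, we use the scaled Fischer inner product $[\cdot,\cdot]$. For the latter, distinct monomials are orthogonal and the monomial with multi-index $\alpha$ has squared norm $\alpha!/m^{|\alpha|}$.

We need the following classical fact, see \cite[Section 3]{FK90}. The homogeneous polynomials of degree $k$ on $M_{m}$ split into subspaces indexed by the partitions $\mu$ of $k$ with at most $m$ parts. These subspaces are mutually orthogonal both for the scaled Fischer inner product and for the $L^{2}$ inner product on the unitary group. On the subspace indexed by $\mu$, the former is
\begin{align*}
\prod_{(i,j)\in\mu}\Big(1+\frac{j-i}{m}\Big)
\end{align*}
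times the latter, the product running over the boxes of $\mu$. Applying this to $X$ and to $Y$, we obtain, for $k^{2}\leq m$,
\begin{align}\label{Fischer}
|[g,h]-\langle g,h\rangle|\leq\frac{2k^{2}}{m}\|g\|_{2}\|h\|_{2},\qquad[g,g]\leq3\|g\|_{2}^{2}
\end{align}
for all $g,h\in\mathcal{P}_{k}$. The same then holds for vector-valued homogeneous polynomials.

The key estimate says that the functions $Z\mapsto Z^{k}\xi$ span a nearly co-invariant subspace, uniformly over all matrix levels $p$. In its statement $Z$ acts on the factor $\mathbb{C}^{2m}$ and $F$ acts on the factor $\mathbb{C}^{p}$.

\begin{lemma}\label{coinvariant}
Let $1\leq j<k$ with $k^{2}\leq m$, and let $F\in M_{p}(\mathcal{P}_{j})$ be contractive on $\mathbb{B}$. Suppose that $h\in\mathcal{P}_{k-j}\otimes\mathbb{C}^{2m}\otimes\mathbb{C}^{p}$ satisfies $\langle h,Z^{k-j}\zeta\rangle=0$ for all $\zeta\in\mathbb{C}^{2m}\otimes\mathbb{C}^{p}$. Then, for all $\xi\in\mathbb{C}^{2m}\otimes\mathbb{C}^{p}$,
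\begin{align*}
|\langle Fh,Z^{k}\xi\rangle|\leq\frac{(8k)^{k}}{m}\|h\|_{2}\|\xi\|.
\end{align*}
\end{lemma}
\begin{proof}
Assume that $\|h\|_{2}=\|\xi\|=1$. Since $\|Fh\|_{2}\leq1$ and $\|Z^{k}\xi\|_{2}=1$, by (\ref{Fischer}) we may estimate $[Fh,Z^{k}\xi]$ instead, at the cost of an error $2k^{2}/m$.

For a word $w=(w_{1},\ldots,w_{n})$ of pairs in $\{1,\ldots,2m\}^{2}$ and $f\in\mathcal{P}_{n}$, put
\begin{align*}
f[w]:=[f,Z_{w_{1}}\cdots Z_{w_{n}}]=m^{-n}\partial_{w_{1}}\cdots\partial_{w_{n}}f,
\end{align*}
where $Z_{w_{t}}$ is the entry of $Z$ at position $w_{t}$. This is zero if some $w_{t}$ lies in a diagonal block. We use the notation entrywise for vectors and matrices. Checking on monomials gives $\sum_{w}|f[w]|^{2}=n!\,m^{-n}[f,f]$. Write $h=(h_{a})$ and $\xi=(\xi_{a})$ with $1\leq a\leq2m$. By (\ref{Fischer}), applied to $h$ and to the row vectors $\xi_{a}^{*}F$,
\begin{align}\label{arrays}
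\sum_{a,w}\|h_{a}[w]\|^{2}\leq\frac{3(k-j)!}{m^{k-j}},\qquad\sum_{w,a}\|F[w]^{*}\xi_{a}\|^{2}\leq\frac{3\,j!}{m^{j}}.
\end{align}
Expanding the matrix power $Z^{k}$ and using the Leibniz rule, we get
\begin{align*}
[Fh,Z^{k}\xi]=\sum_{\substack{I\subset\{1,\ldots,k\}\\|I|=j}}\Sigma_{I},\qquad\Sigma_{I}:=\sum_{a_{0},\ldots,a_{k}}\big\langle h_{a_{0}}[w_{I^{c}}],\,F[w_{I}]^{*}\xi_{a_{k}}\big\rangle.
\end{align*}
Here $w_{t}:=(a_{t-1},a_{t})$, and $w_{I}$ is the subword indexed by $I$.

Each $\Sigma_{I}$ is a contraction of the two arrays in (\ref{arrays}), in which every index $a_{t}$ fills exactly two slots. Let $s$ be the number of indices that have one slot in each array. Each of the other $k+1-s$ indices is summed along a diagonal of a single array, which costs a factor $\sqrt{2m}$ by the Cauchy--Schwarz inequality. Applying that inequality once more to the $s$ shared indices, and using $2^{k}k!\leq k^{2k}$, we find that
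\begin{align*}
|\Sigma_{I}|\leq(2m)^{(k+1-s)/2}\cdot3\sqrt{k!}\,m^{-k/2}\leq3k^{k}(2m)^{(1-s)/2}.
\end{align*}
The number $s$ counts the changes in the sequence $0,1_{I}(1),\ldots,1_{I}(k),1$. So $s$ is odd, and $s=1$ only for $I_{0}:=\{k-j+1,\ldots,k\}$. Hence $|\Sigma_{I}|\leq3k^{k}/(2m)$ for $I\neq I_{0}$.

Finally, $\Sigma_{I_{0}}=[h,Z^{k-j}\zeta]$, where
\begin{align*}
\zeta_{a}:=\sum_{b_{1},\ldots,b_{j}}F[(a,b_{1}),(b_{1},b_{2}),\ldots,(b_{j-1},b_{j})]^{*}\xi_{b_{j}}.
\end{align*}
As before, $\|\zeta\|^{2}\leq(2m)^{j}\cdot3\,j!\,m^{-j}\leq4k^{2k}$. Since $\langle h,Z^{k-j}\zeta\rangle=0$, the estimate (\ref{Fischer}) gives $|\Sigma_{I_{0}}|\leq4k^{k+2}/m$. Altogether, as $k\geq2$,
\begin{equation*}
m|\langle Fh,Z^{k}\xi\rangle|\leq2k^{2}+\tfrac{3}{2}(2k)^{k}+4k^{k+2}\leq(8k)^{k}.\qedhere
\end{equation*}
\end{proof}

Fix an integer $L\geq2$. Let $H\subset L^{2}(\mathbb{U},\mathbb{C}^{2m})$ be the finite-dimensional space of $\mathbb{C}^{2m}$-valued polynomials of degree less than $L$. Decompose it orthogonally as $H=H_{0}\oplus H_{1}$, where $H_{0}$ is spanned by the functions $Z^{k}\xi$ with $0\leq k<L$ and $\xi\in\mathbb{C}^{2m}$. Both summands are graded by degree, and $H_{1}$ has no part of degree zero.

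The map $e_{k}\otimes\xi\mapsto Z^{k}\xi$ identifies $\mathbb{C}^{L}\otimes\mathbb{C}^{2m}$ isometrically with $H_{0}$. For $g\in C(\mathbb{U})$ let $\rho(g)$ be the compression to $H_{0}$ of multiplication by $g$, that is,
\begin{align}\label{rho}
\rho(g)=\bigg(\int_{\mathbb{U}}g(Z)Z^{k-l}\dd Z\bigg)_{l,k=0}^{L-1}.
\end{align}
The map $\rho$ is completely contractive and preserves adjoints. Although it is not multiplicative on $A$, it is nearly a direct summand of a homomorphism.

\begin{proposition}\label{module}
Let $0<\varepsilon\leq1$ and $m\geq(24L^{2}/\varepsilon)^{L+1}$. There is a unital homomorphism $\theta\colon A\to\mathscr{L}(H)$ such that
\begin{align*}
\|\theta(F)-\rho(F)\oplus F(0)\|\leq\varepsilon\|F\|
\end{align*}
for all $p$ and all $F\in M_{p}(A)$. Here $F(0)$ acts as a scalar matrix on $H_{1}^{p}$.
\end{proposition}
\begin{proof}
Let $\theta_{0}(f)$ be the compression to $H$ of multiplication by $f\in A$. For a polynomial $f$ this is multiplication followed by deletion of the terms of degree at least $L$. So $\theta_{0}$ is a unital completely contractive homomorphism. Put $\tau:=\varepsilon/(3L)$. Let $D$ be the operator that equals $1$ on $H_{0}$ and $\tau^{k}$ on the part of $H_{1}$ of degree $k$, and define $\theta:=D\theta_{0}(\cdot)D^{-1}$.

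Suppose that $F$ is contractive and homogeneous of degree $j$ with $1\leq j<L$. Then $\theta(F)$ raises degrees by $j$. Its block from $H_{0}^{p}$ to $H_{0}^{p}$ is $\rho(F)$. The block from $H_{0}^{p}$ to $H_{1}^{p}$ has norm at most $\tau$, and the block from $H_{1}^{p}$ to $H_{1}^{p}$ has norm at most $\tau^{j}\leq\tau$. By Lemma \ref{coinvariant}, applied in each degree, the block from $H_{1}^{p}$ to $H_{0}^{p}$ has norm at most
\begin{align*}
\tau^{-L}\frac{(8L)^{L}}{m}\leq\tau.
\end{align*}
Hence $\|\theta(F)-\rho(F)\oplus0\|\leq3\tau$. For general $F$ we sum over the homogeneous parts. The constant part contributes no error, and the parts of degree at least $L$ are annihilated by both $\theta$ and $\rho$.
\end{proof}

\subsection{The Examples}
It is classical that a nilpotent $L\times L$ matrix can exceed its imaginary part in norm by a factor of order $\log L$, see Kahan \cite{Kah73}. We use this phenomenon through the following polynomial. For $0<r<1$ let
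\begin{align*}
\varphi(z):=\frac{r}{\lambda}\sum_{\substack{0<n<L\\n\text{ odd}}}\frac{2}{n}\Big(1-\frac{n}{L}\Big)z^{n},\qquad\lambda:=\sum_{\substack{0<n<L\\n\text{ odd}}}\frac{2}{n}\Big(1-\frac{n}{L}\Big)=\log L+O(1).
\end{align*}
Since $\varphi$ is odd and its coefficients are non-negative with sum $r$, the map $Z\mapsto\varphi(Z)$ sends $\mathbb{B}$ into $r\mathbb{B}$. So does the map $\varphi^{*}\colon Z\mapsto\varphi(Z)^{*}$. The function $(\lambda/r)\im\varphi(e^{it})$ is a Fej\'er mean of $(\pi/2)\operatorname{sign}(\sin t)$, so its modulus is at most $\pi/2$. Therefore
\begin{align}\label{thin}
\|\varphi(Z)-\varphi(Z)^{*}\|\leq\frac{\pi r}{\lambda}\qquad(Z\in\mathbb{U}).
\end{align}
For $\kappa>1$ let $S$ be the operator on $H_{0}=\mathbb{C}^{L}\otimes(\mathbb{C}^{m}\oplus\mathbb{C}^{m})$ that equals $\kappa$ on the first copy of $\mathbb{C}^{m}$ and $1$ on the second. Below, $2\times2$ blocks always refer to these two copies.

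\begin{proposition}\label{examples}
Let $\kappa>1$, $0<r<1$, $0<\varepsilon\leq1$ and $m\geq(24L^{2}/\varepsilon)^{L+1}$. There exist a unital homomorphism $\gamma\colon A\to\mathscr{L}(H)$ and an antilinear map $\Phi\colon A\to A$ with $\Phi(1)=-1$ and $\|\Phi\|\leq\kappa^{2}$ such that
\begin{align}\label{size}
\kappa r\Big(1-\frac{1}{\lambda}\Big)-\kappa\varepsilon\leq\|\gamma\|_{m}\leq\|\gamma\|_{\cb}\leq\kappa(1+\varepsilon)
\end{align}
and, for all $p$ and all $F\in M_{p}(A)$,
\begin{align}\label{cancel}
\big\|\gamma_{\Phi}(F)-S\rho(F\circ\varphi-F\circ\varphi^{*})S^{-1}\oplus0\big\|\leq2\kappa^{3}\varepsilon\sup_{Z\in r\mathbb{B}}\|F(Z)\|.
\end{align}
\end{proposition}
\begin{proof}
With $\theta$ from Proposition \ref{module}, define the unital homomorphism
\begin{align*}
\gamma(f):=(S\oplus1)\,\theta(f\circ\varphi)\,(S\oplus1)^{-1}.
\end{align*}
It satisfies
\begin{align}\label{approx}
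\|\gamma(F)-S\rho(F\circ\varphi)S^{-1}\oplus F(0)\|\leq\kappa\varepsilon\sup_{Z\in r\mathbb{B}}\|F(Z)\|,
\end{align}
which gives the upper bound in (\ref{size}).

For the lower bound take $F(Z):=X^{\mathsf{T}}$, a contraction in $M_{m}(A)$. Consider the unit vectors
\begin{align*}
v_{1}:=\frac{1}{\sqrt{Lm}}\sum_{k=0}^{L-1}\sum_{i=1}^{m}e_{k}\otimes e_{i}\otimes e_{i},\qquad v_{2}:=\frac{1}{\sqrt{Lm}}\sum_{k=0}^{L-1}\sum_{i=1}^{m}e_{k}\otimes e_{m+i}\otimes e_{i}
\end{align*}
in $H_{0}\otimes\mathbb{C}^{m}$. They satisfy $Sv_{1}=\kappa v_{1}$ and $Sv_{2}=v_{2}$. By (\ref{rho}),
\begin{align*}
\langle\rho(F\circ\varphi)v_{2},v_{1}\rangle=\frac{1}{Lm}\sum_{k,l=0}^{L-1}\int_{\mathbb{U}}\tr\big((Z^{k-l})_{12}\,\varphi(Z)_{21}\big)\dd Z.
\end{align*}
By invariance under $Z\mapsto e^{it}Z$, the term $Z^{n}$ of $\varphi(Z)$ contributes only if $l-k=n$. In that case $(Z^{-n})_{12}(Z^{n})_{21}=1$, because $n$ is odd. So the last expression equals
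\begin{align*}
\frac{r}{\lambda}\sum_{\substack{0<n<L\\n\text{ odd}}}\frac{2}{n}\Big(1-\frac{n}{L}\Big)^{2}\geq\frac{r}{\lambda}(\lambda-1).
\end{align*}
Together with (\ref{approx}) this proves (\ref{size}).

To define $\Phi$, let $V_{t}:=\diag(1,e^{it})$ on $\mathbb{C}^{m}\oplus\mathbb{C}^{m}$, and let $Q(t):=\sum_{n\in\mathbb{Z}}\kappa^{-2|n|}e^{int}\geq0$ be the Poisson kernel of radius $\kappa^{-2}$. For a continuous function $g$ on $\mathbb{B}$ or on $\mathbb{U}$ put
\begin{align*}
(\Gamma g)(Z):=\frac{\kappa^{2}}{2\pi}\int_{0}^{2\pi}g(V_{t}ZV_{t}^{*})\,e^{-it}Q(t)\dd t.
\end{align*}
The measure $\kappa^{2}e^{-it}Q(t)\dd t/2\pi$ has total variation $\kappa^{2}$. It integrates $e^{it}$, $1$ and $e^{-it}$ to $\kappa^{2}$, $1$ and $\kappa^{-2}$, respectively. By (\ref{rho}) and a change of variables, replacing $g(Z)$ by $g(V_{t}ZV_{t}^{*})$ replaces $\rho(g)$ by $V_{t}^{*}\rho(g)V_{t}$. This multiplies the $(1,2)$ block by $e^{it}$ and the $(2,1)$ block by $e^{-it}$. Hence
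\begin{align}\label{covariance}
\rho(\Gamma g)=S^{2}\rho(g)S^{-2}.
\end{align}

Now set $\Phi(f)(Z):=-(\Gamma f)(Z^{*})^{*}$. This map is antilinear, takes polynomials to polynomials, and satisfies $\|\Phi\|\leq\kappa^{2}$ and $\Phi(1)=-1$. With our convention for $\Phi(F)$, the same formula holds for matrices $F$. In particular, $\Phi(F)(0)=-F(0)^{*}$ and $\sup_{r\mathbb{B}}\|\Phi(F)\|\leq\kappa^{2}\sup_{r\mathbb{B}}\|F\|$. Since $\varphi^{*}$ commutes with conjugation by $V_{t}$, the pointwise adjoint of $\Phi(F)\circ\varphi$ is $-\Gamma(F\circ\varphi^{*})$. So (\ref{covariance}) yields
\begin{align*}
\big(S\rho(\Phi(F)\circ\varphi)S^{-1}\big)^{*}=-S^{-1}\rho(\Gamma(F\circ\varphi^{*}))S=-S\rho(F\circ\varphi^{*})S^{-1}.
\end{align*}
Applying (\ref{approx}) to $F$ and to $\Phi(F)$ now gives (\ref{cancel}).
\end{proof}

\subsection{The Constant $1/\pi$}
Taking $r$ small shows that Theorem \ref{main}(i) is asymptotically exact, even under the positivity assumption of \cite{ACV26}.

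\begin{theorem}\label{optimal loglog}
Let $d>0$. For all sufficiently large $m$ there exist a unital uniform algebra $A$, a finite-dimensional Hilbert space $H$, a unital bounded homomorphism $\gamma\colon A\to\mathscr{L}(H)$ and a bounded antilinear map $\Psi\colon A\to A$ with $\Psi(1)=d-1$, such that $\gamma_{\Psi}/d$ is unital and completely contractive and
\begin{align*}
\|\gamma\|_{m}\geq\frac{d}{\pi}\log\log m-O_{d}(\log\log\log m).
\end{align*}
\end{theorem}
\begin{proof}
Apply Proposition \ref{examples} with
\begin{align*}
L:=\bigg\lfloor\frac{\log m}{(\log\log m)^{2}}\bigg\rfloor,\qquad\varepsilon:=\frac{1}{L},\qquad r:=\frac{1}{\lambda},\qquad\kappa:=\frac{d}{\pi}\lambda(\lambda-9).
\end{align*}
For large $m$ we have $\kappa>1$, $r\leq1/4$ and $m\geq(24L^{3})^{L+1}$, so this choice is admissible. By (\ref{size}), $\|\gamma\|_{m}\geq d\lambda/\pi-O_{d}(1)$. This is the stated lower bound, because
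\begin{align*}
\lambda=\log\log m-2\log\log\log m+O(1).
\end{align*}

Put $\Psi(f):=\Phi(f)+d\,f(0)^{*}$. Then $\gamma_{\Psi}(F)=\gamma_{\Phi}(F)+d\,F(0)$ and $\gamma_{\Psi}(1)=d$. We claim that, for large $m$,
\begin{align}\label{positive}
\re\gamma_{\Psi}(F)\geq0\qquad\text{for all }p\text{ and all }F\in M_{p}(A)\text{ with }\re F\geq0.
\end{align}
After adding a small positive constant, subtracting $i\im F(0)$ and multiplying on both sides by $(\re F(0))^{-1/2}$, we may assume that $F(0)=1$. For $k\geq1$ we then have
\begin{align*}
F_{k}(Z)=\frac{1}{\pi}\int_{0}^{2\pi}e^{-ikt}\re F(e^{it}Z)\dd t.
\end{align*}
As $\re F(e^{it}Z)$ is positive with mean $1$, it follows that $\|F_{k}\|\leq2$. In particular, $\|F\|\leq2$ on $r\mathbb{B}$.

The linear part $F_{1}$ has Lipschitz constant at most $2$. For $k\geq2$ we have $\|F_{k}\|\leq2(2r)^{k}$ on $2r\mathbb{B}$, so Cauchy's estimate bounds the Lipschitz constant of $F_{k}$ on $r\mathbb{B}$ by $4(2r)^{k-1}$. Thus $F$ has Lipschitz constant at most $2(1+8r)$ on $r\mathbb{B}$. By (\ref{thin}), the operator $B:=\rho(F\circ\varphi-F\circ\varphi^{*})$ satisfies
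\begin{align*}
\|B\|\leq2b,\qquad\text{where}\quad b:=(1+8r)\frac{\pi r}{\lambda}.
\end{align*}
Taking the real part of a single off-diagonal block halves its norm. Treating the diagonal and the two off-diagonal blocks separately, we get $\|\re(SBS^{-1})\|\leq(\kappa+3)b$. By (\ref{cancel}),
\begin{align*}
\|\re\gamma_{\Phi}(F)\|\leq(\kappa+3)b+4\kappa^{3}\varepsilon=d\Big(1-\frac{9}{\lambda}\Big)\Big(1+\frac{8}{\lambda}\Big)+O_{d}(\lambda^{-2}).
\end{align*}
This bound does not depend on $F$ or $p$, and it is less than $d$ for large $m$. Hence (\ref{positive}) holds.

Finally, let $G\in M_{p}(A)$ be a contraction. Applying (\ref{positive}) to $F=\big(\begin{smallmatrix}1&2G\\0&1\end{smallmatrix}\big)$ gives $\|\gamma_{\Psi}(G)\|\leq d$.
\end{proof}

\subsection{The Completely Bounded Estimate}
Taking $r$ close to $1$ shows that (\ref{complete}) is optimal.

\begin{theorem}\label{optimal cb}
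Let $d>0$ and $c\geq0$. The supremum of $\|\gamma\|_{\cb}$ over all $A$, $H$, $\gamma$ and $\Phi$ as in Theorem \ref{main} with $\delta_{\cb}\leq d$ and $\|\Phi\|\leq c$ equals
\begin{align*}
\max\bigg\{1,\ \frac{d}{2}+\sqrt{\frac{d^{2}}{4}+c}\bigg\}.
\end{align*}
It is unchanged if $H$ is required to be finite-dimensional.
\end{theorem}
\begin{proof}
The upper bound is (\ref{complete}). The value $1$ is attained for $A=H=\mathbb{C}$ and $\Phi=0$. So let $1<\kappa<d/2+\sqrt{d^{2}/4+c}$, and put $t:=\min\{1,c/\kappa^{2}\}$. Then
\begin{align*}
(1-t)\kappa=\max\{0,\kappa-c/\kappa\}<d.
\end{align*}
Take $\gamma$ and $\Phi$ from Proposition \ref{examples}. By Cauchy's estimate, a contraction $F\in M_{p}(A)$ has Lipschitz constant at most $1/(1-r)$ on $r\mathbb{B}$. Hence (\ref{thin}) and (\ref{cancel}) give
\begin{align*}
\|\gamma_{\Phi}\|_{\cb}\leq\frac{\pi\kappa r}{(1-r)\lambda}+2\kappa^{3}\varepsilon.
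\end{align*}
We have $\|t\Phi\|\leq c$ and $\gamma_{t\Phi}=(1-t)\gamma+t\gamma_{\Phi}$. By (\ref{size}),
\begin{align*}
\|\gamma_{t\Phi}\|_{\cb}\leq(1-t)\kappa(1+\varepsilon)+\frac{\pi\kappa r}{(1-r)\lambda}+2\kappa^{3}\varepsilon.
\end{align*}
Choose first $r$ close to $1$, then $L$ large, then $\varepsilon$ small, and finally $m$ large enough for Proposition \ref{examples}. Then $\|\gamma_{t\Phi}\|_{\cb}\leq d$, while by (\ref{size}) the norm $\|\gamma\|_{\cb}$ is as close to $\kappa$ as we wish.
\end{proof}

\section{Applications to Functional Calculi}
Let $\Omega\subset\mathbb{C}$ be a bounded open set with smooth boundary $\Omega^{\partial}$ and outward unit normal $v$. Let $A(\Omega)$ be the algebra of holomorphic functions on $\Omega$ that extend continuously to the closure. For $M\in\mathscr{L}(H)$ with spectrum in $\Omega$, let $\gamma(f):=f(M)$ be the functional calculus and
\begin{align*}
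P(\sigma):=\frac{1}{\pi}\re\big(v(\sigma)(\sigma-M)^{-1}\big)\qquad(\sigma\in\Omega^{\partial})
\end{align*}
the double-layer potential. The conjugate Cauchy transform $\Phi$, which sends $f$ to the Cauchy integral of $f^{*}$, is a bounded antilinear map on $A(\Omega)$. It satisfies
\begin{align*}
\gamma_{\Phi}(f)=\int_{\Omega^{\partial}}f(\sigma)P(\sigma)\,|\mathrm{d}\sigma|,\qquad\int_{\Omega^{\partial}}P(\sigma)\,|\mathrm{d}\sigma|=2,
\end{align*}
see \cite[Section 3]{SV23}. Theorem \ref{main} gives the following constants in (\ref{spectral}).

\begin{corollary}\label{calculus}
Let $\Omega$ and $M$ be as above, let $q\colon\Omega^{\partial}\to\mathbb{R}$ be continuous, and put
\begin{align*}
\nu:=\bigg\|\int_{\Omega^{\partial}}|P(\sigma)-q(\sigma)|\,|\mathrm{d}\sigma|\bigg\|,
\end{align*}
where $|P(\sigma)-q(\sigma)|$ is the operator absolute value. Then for every $m\geq1$,
\begin{align*}
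\|\gamma\|_{m}\leq\frac{\nu}{\pi}\ell_{m}+C(1+\nu)\sqrt{\ell_{m}},\qquad\|\gamma\|_{\cb}\leq\max\bigg\{1,\ \frac{\nu}{2}+\sqrt{\frac{\nu^{2}}{4}+\|\Phi\|}\bigg\}.
\end{align*}
\end{corollary}
\begin{proof}
Let $\omega(f):=\int_{\Omega^{\partial}}fq\,|\mathrm{d}\sigma|$ and $N:=P-q$. Write $N=|N|^{1/2}\operatorname{sign}(N)|N|^{1/2}$. For a contraction $F\in M_{m}(A(\Omega))$ and unit vectors $x,y\in H^{m}$, the Cauchy--Schwarz inequality gives
\begin{align*}
|\langle(\gamma_{\Phi}-\omega)(F)x,y\rangle|\leq\int_{\Omega^{\partial}}\big\||N(\sigma)|^{1/2}x\big\|\,\big\||N(\sigma)|^{1/2}y\big\|\,|\mathrm{d}\sigma|\leq\nu.
\end{align*}
So $\delta_{\cb}\leq\nu$, and Theorem \ref{main} applies.
\end{proof}

\begin{remark}
If $P\geq q$, then $\nu=2-\int_{\Omega^{\partial}}q\,|\mathrm{d}\sigma|$. In this case \cite[Theorem 1]{CG26} provides the scalar constant $\max\{\nu,1+\sqrt{\nu/2}\}$. The first estimate in Corollary \ref{calculus} is a matrix-valued counterpart that likewise depends on $\Omega$ and $M$ only through $\nu$.
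\end{remark}

\section{Relation to the Complete Crouzeix Inequality}
For $d=2$, the map $\Psi$ in Theorem \ref{optimal loglog} is unital and $\gamma_{\Psi}/2$ is completely contractive. So these homomorphisms satisfy $\|\gamma\|\leq2$ by \cite[Theorem 2.1]{BOV26}, and they obey the same bound on rows and columns by \cite[Theorem 1.2]{ACV26}. Their completely bounded norms nevertheless tend to infinity. Hence neither of those abstract theorems has a dimension-free completely bounded version, with any constant. A proof of the complete inequality for the numerical range, such as \cite{OAI26}, must therefore use more than these hypotheses.

Our examples leave three matters undecided. The maps $\Psi$ are not contractive, so Theorem \ref{optimal loglog} says nothing about antilinear maps that are both unital and contractive. We do not claim that Theorem \ref{main}(i) is optimal for the planar algebras $A(\Omega)$, or that Corollary \ref{calculus} is optimal. Finally, we do not know whether the factor $\log(2m)$ in Theorem \ref{main}(ii) is necessary when only $\delta_{m}$, rather than $\delta_{\cb}$, is controlled.

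\end{document}
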